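# Structural Stability in Nonlinear Optimization: Equivalence, Deformation and the Exceptional Dimensions Four and Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $C^2$ optimization problems on $\mathbb R^n$ with finitely many inequality constraints, no equality constraints, and a nonempty compact feasible set. By the theorem of Jongen and Weber, a path of structurally stable problems with uniformly bounded feasible sets stays in one topological equivalence class. We determine the dimensions in which the converse holds. For $n=4$ and $n=5$ we construct infinitely many structurally stable problems which are all equivalent, although every path with uniformly bounded feasible sets between two of them violates the Mangasarian–Fromovitz constraint qualification. For $n=5$, infinitely many deformation classes occur within one equivalence class even among problems on the unit ball. In every other dimension, two equivalent structurally stable problems are joined by a path of structurally stable problems, up to a reflection of $\mathbb R^n$.

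**AMS Subject Classification.** 90C31, 57R55, 57R70.

**Key words.** Structural stability, parametric optimization, constraint qualification, Morse function, exotic smooth structure, pseudo-isotopy.

## 1. Introduction, Main Result

Fix integers $n,s\ge 1$. For $C^2$ functions $f$ and $G=(g_1,\dots,g_s)$ on $\mathbb R^n$ we consider the problem

$$\mathcal P(f,G):\quad \text{minimize } f \text{ on } M[G]=\{x\mid g_j(x)\ge0,\ j=1,\dots,s\},\tag{1.1}$$

with lower level sets $\mathcal L^t(f,G)=\{x\in M[G]\mid f(x)\le t\}$. "Smooth" means $C^\infty$.

DEFINITION 1.1 ([1], [2]). An *equivalence* from $\mathcal P(f,G)$ to $\mathcal P(f',G')$ consists of an increasing homeomorphism $\psi$ of $\mathbb R$ and homeomorphisms $\phi_t$ of $\mathbb R^n$, continuous in $(t,x)$, such that $\phi_t(\mathcal L^t(f,G))=\mathcal L^{\psi(t)}(f',G')$ for every $t\in\mathbb R$. A problem is *structurally stable* if it is equivalent to all problems near it in the strong $C^2$ topology. □

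Jongen and Weber [1], completing work of Guddat and Jongen [2], showed that for compact $M[G]$ structural stability amounts to three conditions:

C1. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds throughout $M[G]$.

C2. All Kuhn–Tucker points are strongly stable.

C3. The function $f$ is injective on the set of Kuhn–Tucker points.

We call a problem *stable* if its feasible set is nonempty and compact and C1–C3 hold.

DEFINITION 1.2. A *homotopy* is a family $\mathcal P(f_u,G_u)$, $u\in[0,1]$, whose feasible sets lie in one bounded set and whose data, with their $x$-derivatives up to order two, are continuous in $(u,x)$. It is a *stable deformation* if all its members are stable. The *mirror image* of a problem is obtained by substituting $-x_1$ for $x_1$. □

Along a stable deformation every Kuhn–Tucker point, and in particular the global minimizer, can be followed without jumps (cf. [3]). The theorem of [1] implies that the two ends are equivalent. The natural global strengthening of that theorem would say that equivalence is the only obstruction to a stable deformation. We show how far this is true.

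MAIN THEOREM. *Let $s\ge1$ be arbitrary, and consider problems of type* (1.1).

(a) *For $n=4$ and for $n=5$ there are infinitely many pairwise equivalent stable problems with smooth data such that every homotopy between two of them contains a problem violating C1.*

(b) *For $n=5$ there are infinitely many pairwise equivalent stable problems with smooth data, all with the closed unit ball as feasible set, no two of which are joined by a stable deformation.*

(c) *For $n\ne4,5$, two stable problems are equivalent if and only if a stable deformation joins the first one to the second one or to its mirror image.*

*In* (a) *and* (b) *the equivalences can be taken with $\psi=\mathrm{id}$ and with $\phi_t$ independent of $t$.* □

So an equivalence class contains at most two deformation classes if $n\neq4,5$, and it may contain infinitely many if $n=4,5$.

The mirror image cannot be omitted from (c). If $n=1$ and the feasible set consists of two intervals, no stable deformation moves the global minimizer from the left interval to the right one. We exclude equality constraints because they carry invariants that lower level sets do not record. An example is the sign at infinity of $\pm(|x|^2-1)$, used as the only constraint.

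We recall the notions used above. Let $J_0(x)$ be the set of indices active at a feasible point $x$. An *MF-vector* at $x$ is a vector $\xi$ with $Dg_j(x)\xi>0$ for all $j\in J_0(x)$, and MFCQ asks that one exists. The point $x$ is a *Kuhn–Tucker point* if $Df(x)=\sum_{j\in J_0(x)}\mu_jDg_j(x)$ with $\mu_j\ge0$. Under MFCQ we have, by [1, Lemma 3.1]:

$$x \text{ is not a Kuhn–Tucker point}\iff Df(x)\xi<0\text{ for some MF-vector }\xi.\tag{1.2}$$

*Strong stability* of a Kuhn–Tucker point $x$ means that locally $C^2$-small perturbations have a locally unique Kuhn–Tucker point, which tends to $x$ as the perturbation tends to zero.

Put $J_+(x)=\{j\mid\mu_j>0\}$ and $W(x,\tilde J)=\bigcap_{j\in\tilde J}\ker Dg_j(x)$. Suppose that the active gradients are linearly independent (LICQ). By Kojima's criterion [4], $x$ is then strongly stable exactly when the Hessian of the Lagrangian has nonzero determinants of one sign on all $W(x,\tilde J)$ with $J_+(x)\subset\tilde J\subset J_0(x)$. If also $J_+(x)=J_0(x)$, then $x$ is *nondegenerate*.

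The results of [1], [2], and those of [5] on feasible sets, concern small perturbations. We know of no earlier treatment of the converse question. For Morse functions on surfaces, comparable classifications are classical (see e.g. [6]). On abstract manifolds, Milnor's spheres [7] carry Morse functions that are topologically but not smoothly conjugate. Part (c) shows that such high-dimensional phenomena give no obstruction for (1.1).

Our examples rest on known exotic objects: the surfaces of Finashin, Kreck and Viro [8] for $n=4$, and the manifolds of Park [9] for $n=5$. The regluing used for $n=5$ goes back to Wall [10], and related ideas appear in [11], [12]. The theorems we take from topology are stated where they are needed.

Section 2 reduces (c) to a statement about Morse functions. Section 3 constructs the examples. Sections 4 and 5 prove the statement about Morse functions, first away from the critical points and then near them.

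## 2. Reduction to Morse Functions and a Single Homeomorphism

LEMMA 2.1. *If all members of a homotopy satisfy C1 and C2, its Kuhn–Tucker points form finitely many disjoint continuous branches over $[0,1]$. All members of a stable deformation are equivalent.*

*Proof.* MFCQ bounds the multipliers, so the set of Kuhn–Tucker pairs $(u,x)$ is compact. By strong stability it is locally a continuous graph over $u$. This proves the first claim.

Let $B$ be a closed ball with all feasible sets in its interior, and let $\chi$ be a smooth function with compact support which equals $1$ on $B$. Write $P_u=(f_u,G_u)$. For $u$ near $u_0$, the data $P_{u_0}+\chi\cdot(P_u-P_{u_0})$ are strongly close to $P_{u_0}$ and have no feasible point outside $B$. They therefore have the same lower level sets as $P_u$. By [1], the equivalence class is locally constant in $u$. □

We round off corners by means of the functions

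$$m=\min_jg_j,\qquad \gamma=-\tau\log\sum_je^{-g_j/\tau}\quad(\tau>0),$$

which satisfy $m-\tau\log s\le\gamma\le m$. For related smoothings see [13].

LEMMA 2.2. *Let all members of a homotopy satisfy C1, and let $B$ be as above. Let $\xi=\xi_u(x)$ be continuous and an MF-vector wherever $m=0$. If $\eta>0$ is small and $\tau$ is small in terms of $\eta$, then for all $u$ the band $\Sigma=\{x\in B\mid |m(x)|\le\eta\}$ misses $\partial B$, and on $\Sigma$*

$$Dg_j\,\xi\ge\eta\quad\text{whenever } g_j\le2\eta,\qquad\qquad D\gamma\,\xi\ge\eta/2.\tag{2.1}$$

*Proof.* The claim about $\partial B$ and the first inequality follow by compactness. The gradient $D\gamma$ is a convex combination of the $Dg_j$. On $\Sigma$, each index with $g_j>2\eta$ has weight at most $e^{-\eta/\tau}$. □

DEFINITION 2.1. A smooth function $f$ on $\mathbb R^n$ is *normal* if $M_f=\{f\le0\}$ is nonempty and compact, $0$ is a regular value, and the critical points in $M_f$ are nondegenerate with distinct values $c_1<\dots<c_l$. We put $\mathcal N(f)=\mathcal P(f,(-f,\dots,-f))$. □

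The Kuhn–Tucker points of $\mathcal N(f)$ are the critical points of $f$ in $M_f$. Hence $\mathcal N(f)$ is stable.

LEMMA 2.3. *Every stable problem can be stably deformed into $\mathcal N(f)$ for some normal $f$.*

*Proof. First step.* By [1], the stable problems form an open set in the strong topology. Smooth problems with LICQ at all feasible points and only nondegenerate Kuhn–Tucker points are dense [14]. After moving along a short segment, we may assume that our problem is of this kind.

*Second step.* We move the Kuhn–Tucker points into the interior. This is an analytic counterpart of the "implantation" in [1]. Let $A>0$ exceed all multipliers, and put

$$p(y)=\tfrac{A\delta}{3}\,(1-y/\delta)_+^3,\qquad f_u=f+u\sum_jp(g_j).$$

Then $p'(0)=-A$, and $p''\ge-2p'/\delta\ge0$ on $[0,\infty)$. A Kuhn–Tucker point $x$ of $\mathcal P(f_u,G)$ with multipliers $\mu_j$ satisfies

$$Df(x)=\sum_j\nu_jDg_j(x),\qquad \nu_j=\mu_j-up'(g_j(x))\ge0,$$

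where $\nu_j=0$ if $g_j(x)\ge\delta$. Let $\delta$ be small. By LICQ and compactness, $(x,\nu)$ is close, uniformly in $u$, to a Kuhn–Tucker pair $(\bar x,\bar\mu)$ of $\mathcal P(f,G)$. So $g_j(x)>\delta$ for $j\notin J_0(\bar x)$, and $c\le\nu_j<A$ for $j\in J_0(\bar x)$, with $c>0$ independent of $u$ and $\delta$.

The Hessian of the Lagrangian at $x$ is

$$\Big(D^2f-\sum_j\nu_jD^2g_j\Big)+\sum_jup''(g_j)\,Dg_j^TDg_j.\tag{2.2}$$

The bracket is close to the Hessian of the Lagrangian at $\bar x$. It is therefore bounded, and uniformly nonsingular on $W_0=W(x,J_0(\bar x))$.

Let $J_+(x)\subset\tilde J\subset J_0(x)$. For $j\in J_0(\bar x)\setminus\tilde J$ we have $\mu_j=0$, and hence $up''(g_j)\ge2c/\delta$. Extend a basis of $W_0$ to one of $W(x,\tilde J)$ by bounded vectors dual to these $Dg_j$. The Schur complement of the $W_0$-block of (2.2) is then $\operatorname{diag}(up''(g_j))+O(1)$, which is positive definite. By Kojima's criterion, $x$ is strongly stable.

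By Lemma 2.1 there is exactly one branch of Kuhn–Tucker points near each $\bar x$. Since $|f_u-f|\le sA\delta/3$ on $M[G]$, condition C3 persists. For $u=1$ no constraint is active at $x$, because $g_j(x)=0$ would give $\nu_j\ge A$. We rename $f_1$ as $f$.

*Third step.* By (1.2) and a partition of unity, there is a vector field $\xi$ which on $\{m=0\}$ is an MF-vector with $Df\,\xi<0$. Apply Lemma 2.2 to the constant homotopy. We may assume that $Df\,\xi<0$ on $\Sigma$ and that $\tau\log s<\eta/2$.

Put $g_j^u=(1-u)g_j+u\gamma$. As $\gamma\le g_j^u\le g_j$, the new feasible sets lie in $M[G]$, and all points with $m>\eta$ remain strictly feasible. This includes the critical points of $f$ in $M[G]$.

Suppose that $g_j^u$ is active at a feasible point. That point lies in $\Sigma$, and there $(1-u)g_j=-u\gamma\le\tau\log s$. So either $g_j\le2\eta$ or $1-u\le\tau\log s/(2\eta)$. In both cases (2.1) gives $Dg_j^u\,\xi>0$ for small $\tau$. Thus MFCQ persists, and by (1.2) no Kuhn–Tucker point appears on the boundary. At $u=1$ all constraints equal $\gamma$.

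*Fourth step.* Subtract a constant from $f$ so that $f+\gamma<0$ on $\{\gamma\ge0\}$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\eta/4]$ and to $0$ on $[\eta/2,\infty)$. Put $f_u=f-u\chi(\gamma)(f+\gamma)$. On $\{0\le\gamma\le\eta/2\}\subset\Sigma$ we have

$$Df_u\,\xi=(1-u\chi)Df\,\xi-u\chi\,D\gamma\,\xi-u\chi'(\gamma)(f+\gamma)D\gamma\,\xi<0,$$

so this is a stable deformation. The functions $-f_1$ and $\gamma$ have the same sign everywhere and agree near their zero set. We interpolate the constraints linearly from $\gamma$ to $-f_1$. A final small perturbation makes $f_1$ smooth. □

For normal functions we write $f\sim f'$ if a stable deformation joins $\mathcal N(f)$ to $\mathcal N(f')$. We shall use three rules.

R1. $f\sim f\circ d$ for every orientation-preserving diffeomorphism $d$ of $\mathbb R^n$.

R2. $f\sim\sigma\circ f$ for every increasing diffeomorphism $\sigma$ of $\mathbb R$ with $c_l<\sigma^{-1}(0)\le0$.

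R3. $f\sim f'$ if $M_f=M_{f'}$ and $f=f'$ on this set.

Rule R1 holds because $d$ is smoothly isotopic to the identity. The other two follow by linear interpolation.

A *conjugacy* from $f$ to $f'$ is a homeomorphism $h$ of $\mathbb R^n$ with $h(M_f)=M_{f'}$ and $f'\circ h=f$ on $M_f$. It gives an equivalence from $\mathcal N(f)$ to $\mathcal N(f')$ with $\phi_t=h$ and $\psi=\mathrm{id}$.

LEMMA 2.4. *If $\mathcal N(f)$ and $\mathcal N(f')$ are equivalent, then $f$ and $f'$ are conjugate after an application of R2 to each.*

*Proof.* The critical values are the jumps of the Euler characteristic of $\mathcal L^t$. Hence $\psi(c_i)=c_i'$ for all $i$. Choose $b\in(c_l,0)$ with $b'=\psi(b)<0$.

By invariance of domain, $(t,x)\mapsto(\psi(t),\phi_t(x))$ is a homeomorphism of $\mathbb R^{n+1}$. It maps the set $\{(t,x)\mid x\in\mathcal L^t\}$ onto its primed analogue. Over $t<0$ the frontier of this set is the graph of $f$. Consequently

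$$h_1(x)=\phi_{\min(f(x),\,b)}(x)$$

maps $\{f=t\}$ bijectively onto $\{f'=\psi(t)\}$ for $t\le b$, and $\{f>b\}$ bijectively onto $\{f'>b'\}$. Being a continuous bijection of $\mathbb R^n$, it is a homeomorphism.

Replace $f$ by $f-b$ and $f'$ by $\sigma\circ f'$, where $\sigma(c_i')=c_i-b$ and $\sigma(b')=0$. Then $f'\circ h_1=\psi_1\circ f$ on $M_f$, with an increasing homeomorphism $\psi_1$ that fixes $0$ and the critical values.

Let $h_2$ be the identity on the critical levels and outside $M_f$. Let it move any other point $x$ along its gradient line to the level $\psi_1^{-1}(f(x))$. Near a critical level $\{f=c\}$ we have $|Df|\ge\mathrm{const}\cdot|f-c|^{1/2}$, so the displacement tends to zero there. Thus $h_2$ is a homeomorphism, and $h_1\circ h_2$ is a conjugacy. □

By Lemmas 2.1, 2.3 and 2.4, part (c) follows from the next theorem. If the conjugacy reverses orientation, we first pass to the mirror image of the second problem.

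THEOREM 2.5. *Let $n\ne4,5$. If there is an orientation-preserving conjugacy between normal functions $f$ and $f'$, then $f\sim f'$.*

## 3. The Examples in Dimensions Four and Five

The examples are distinguished by the following invariant.

LEMMA 3.1. *Let all members of a homotopy satisfy C1, and let $M[G_0]$ and $M[G_1]$ be domains with smooth boundary. Then a diffeomorphism of $\mathbb R^n$ with compact support maps $M[G_0]$ onto $M[G_1]$.*

*Proof.* Choose $\xi$ smooth, by a partition of unity, and apply Lemma 2.2. Approximate $\gamma$ by a function which is smooth in $(u,x)$ and satisfies $|\gamma-m|<\eta$ on $B$ and $D\gamma\,\xi>0$ on $\Sigma$. The sets $\{x\in B\mid\gamma_u(x)\ge0\}$ form a smooth family of compact domains, so they are ambient isotopic.

Let $u\in\{0,1\}$. By (2.1), each trajectory of $\xi$ in $\Sigma$ runs from $m=-\eta$ to $m=\eta$. It meets each of $\partial M[G_u]$ and $\{\gamma_u=0\}$ exactly once. Both crossings are transversal. For $\partial M[G_u]$ this holds because the MF-vectors form an open subset of the tangent half-space. Sliding along the trajectories carries one domain onto the other. □

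***Dimension four.*** By [8] there are smooth surfaces $F_1,F_2,\ldots\subset S^4$, each a connected sum of ten projective planes, with two properties. The pairs $(S^4,F_i)$ are pairwise non-diffeomorphic. There are homeomorphisms $H_i:(S^4,F_1)\to(S^4,F_i)$ which are diffeomorphisms near $F_1$.

Let $M_1$ be a closed tubular neighbourhood of $F_1$. After composing $H_i$ with a diffeomorphism that shrinks $M_1$, we may assume that $H_i$ is a diffeomorphism near $M_1$. Then $M_i=H_i(M_1)$ is a tubular neighbourhood of $F_i$. After rotations, all $H_i$ fix a point $\infty\notin M_1$. We identify its complement with $\mathbb R^4$.

Choose a normal function $f_1$ with $M_{f_1}=M_1$. Let $f_i$ be smooth, equal to $f_1\circ H_i^{-1}$ near $M_i$, and positive outside $M_i$. The $f_i$ are normal and conjugate, so the problems $\mathcal N(f_i)$ are stable and equivalent.

Suppose that a homotopy satisfying C1 joins $\mathcal N(f_i)$ to $\mathcal N(f_j)$. Lemma 3.1 gives a diffeomorphism $d$ of $S^4$ with $d(M_i)=M_j$. The boundaries are orientable 3-manifolds fibred by circles over a closed surface of Euler characteristic $-8$. Such a fibration is unique up to isotopy [15]. Hence $d|\partial M_i$ is isotopic to a fibre-preserving diffeomorphism. Since $\mathrm{Diff}(S^1)\simeq O(2)$, it is also isotopic to a fibrewise orthogonal one.

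Extend this isotopy over the exterior of $M_i$, and extend the resulting map linearly over the disc bundle $M_i$. We obtain a diffeomorphism $(S^4,F_i)\to(S^4,F_j)$, so $i=j$. This proves (a) for $n=4$.

***Dimension five.*** We use the following facts on closed, oriented, simply connected, smooth 4-manifolds. Write $S=S^2\times S^2$, and $kS$ for a connected sum of $k$ copies.

F1. For some $k\ge1$ there are pairwise non-diffeomorphic manifolds $X_1,X_2,\dots$ homeomorphic to $X_0=kS$. They arise from one manifold $X$ by knot surgeries [16] on a torus of square zero with simply connected complement [9]. (For exotic copies of $kS$ with small $k$ see [17].)

F2. For such knot surgeries, $X_i\#S$ is diffeomorphic to $X\#S$ [18, Theorem 1].

F3. Manifolds with isomorphic intersection forms become diffeomorphic after connected sum with $rS$, for some $r\geq 1$. If $N$ has an indefinite form, every automorphism of the form of $N\#S$ is induced by a diffeomorphism [10].

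F4. Orientation-preserving homeomorphisms that induce the same map on $H_2$ are isotopic [19].

By F1–F3 there is a single $r\ge1$ such that all $Y_i=X_i\#rS$, $i\ge0$, are diffeomorphic.

Fix an oriented smooth ball $D^4\subset X_i$. Attach $r$ trivial 2-handles to $X_i\times[0,1]$ inside $D^4\times\{1\}$, so as to form the boundary connected sum with $r$ copies of $S^2\times D^3$. This gives a cobordism $Z_i$ from $X_i$ to $Y_i$. It carries a Morse function $w_i:Z_i\to[0,1]$ with distinct critical values, which is the projection away from $D^4$ and is given by one fixed model over $D^4$.

By the topological disc theorem in dimension four [20], there is a homeomorphism $X_i\to X_0$ which is the identity on $D^4$. It induces a homeomorphism

$$H_i:Z_i\to Z_0,\qquad w_0\circ H_i=w_i.\tag{3.1}$$

By F3, some diffeomorphism $e_i:Y_i\to Y_0$ induces the same map on second homology as $H_i|Y_i$. By F4 the two maps are isotopic. Insert the isotopy level by level in a collar of $Y_i$. Then (3.1) still holds, and $H_i=e_i\times\mathrm{id}$ near $Y_i$.

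The manifold $X_0$ bounds a boundary connected sum of $k$ copies of $S^2\times D^3$, so it embeds in the interior of the unit ball $D^5$. On either side of $X_0$ we can embed $Z_0$, as a collar joined by tubes to $r$ small copies of $S^2\times D^3$. Thus

$$D^5=A_-\cup Z_0\cup_{X_0}Z_0\cup A_+,$$

where $A_-$ is the inner remaining region and $A_+$ the outer one. Choose a normal function $f_0$ such that:

- $f_0=-2-w_0$ on the inner copy of $Z_0$, and $f_0=-2+w_0$ on the outer copy;
- $f_0<-3$ in the interior of $A_-$, and $-1<f_0<0$ in the interior of $A_+$;
- $f_0=|x|^2-1$ near and outside $S^4$.

Now replace both copies of $Z_0$ by $Z_i$:

$$\Delta_i=A_-\cup_{e_i}Z_i\cup_{X_i}Z_i\cup_{e_i}A_+.$$

The map $H_i$ on both copies, together with the identity on $A_\pm$, is a homeomorphism $\Delta_i\to D^5$. It pulls $f_0$ back to a smooth Morse function $f_i$ with

$$f_i^{-1}(-2)=X_i.\tag{3.2}$$

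The smooth manifold $\Delta_i$ is compact and contractible with boundary $S^4$. It is therefore diffeomorphic to $D^5$ [21, §9]. Identify it with $D^5$, extend $f_i$ smoothly by positive values, and extend the homeomorphism radially. The $f_i$ are then normal and conjugate.

The problems $\mathcal N(f_i+2)$, $i\ge1$, are stable and equivalent. By (3.2), their feasible sets have pairwise non-diffeomorphic boundaries. Lemma 3.1 gives (a) for $n=5$.

For (b), minimize $f_i$ subject to $1-|x|^2\ge0$, with the constraint repeated $s$ times. These problems are stable and equivalent. Suppose that a stable deformation $\mathcal P(\hat f_u,G_u)$ joins the $i$-th to the $j$-th. By Lemma 2.1 and C3, the Kuhn–Tucker values move continuously without crossing. Both ends have the same number of these values below $-2$. So there is a continuous function $t(u)$ that avoids them, with $t(0)=t(1)=-2$.

By (1.2), the enlarged constraint systems $(G_u,\,t(u)-\hat f_u)$ satisfy MFCQ. Lemma 3.1 and (3.2) give $X_i\cong X_j$, so $i=j$. This proves (b). □

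## 4. Global Smoothing, Away from the Critical Points

From now on $n\ne4,5$, and $h$ is an orientation-preserving conjugacy from $f$ to $f'$.

We first list the tools. An isotopy is *small* if its tracks can be made shorter than any prescribed positive continuous function. A small isotopy of an open subset extends by the identity. A *pseudo-isotopy* of a compact manifold $N$ is an automorphism of $N\times[0,1]$ which is the identity near $N\times\{0\}\cup\partial N\times[0,1]$.

T1 (concordance implies isotopy, [22, Essay I, §4]). Let $X$ be a smooth manifold without boundary, $\dim X\ge5$, and let $A\subset X$ be closed. Let $\Gamma$ be a smooth structure on $X\times[0,1]$ which is standard on $X\times\{0\}$ and near $A\times[0,1]$. Then a small isotopy $\alpha_u$, fixed on $X\times\{0\}$ and near $A\times[0,1]$, leads from the identity to a diffeomorphism $\alpha_1:X\times[0,1]\to(X\times[0,1])_\Gamma$.

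T2 (product structure theorem, [22, Essay I, §§4–5]). Let $X$ be a topological manifold, $\dim X\ge6$. Let $\Gamma$ be a smooth structure on $X\times\mathbb R$ which is a product with $\mathbb R$ over a neighbourhood of a closed set $A\supset\partial X$. Then a small isotopy, fixed on $A\times\mathbb R$, carries $\Gamma$ to a structure $\Gamma_0\times\mathbb R$.

T3 (Burghelea–Lashof [23]). Let $N$ be a closed smooth manifold of dimension $q\ge5$. A smooth pseudo-isotopy of $N$ which is joined to the identity through topological pseudo-isotopies is joined to it through smooth ones. (In terms of smoothing theory, this holds because $\mathrm{Top}_q/O_q\to\mathrm{Top}_{q+1}/O_{q+1}$ is $(q+2)$-connected; see [22, Essay V].)

T4 (Cerf [24]). A smooth pseudo-isotopy of a compact simply connected manifold of dimension at least $5$ is joined to the identity through smooth pseudo-isotopies.

T5 (low dimensions). In dimension at most $3$, a homeomorphism of smooth manifolds without boundary which is a diffeomorphism near a closed set $A$ can be moved to a diffeomorphism by a small isotopy fixed near $A$ ([25], together with [26]). Diffeomorphisms of a compact orientable manifold of dimension at most $2$ which are homotopic relative to the boundary are smoothly isotopic relative to the boundary [27].

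Choose gradient-like vector fields for $f$ and $f'$ which are standard in Morse charts. For $a<0$, let $O_a$ be the level $f^{-1}(a)$ with its critical point, if any, removed. For small $\delta$, the flow lines identify $O_a\times(-\delta,\delta)$ with an open subset of $\mathbb R^n$ on which $f(x,t)=a+t$. We use the same coordinates for $f'$.

A point $x$ of the level $a$ is critical exactly when the local homology of $\{f\le a\}$ at $x$ is nonzero. Hence $h(O_a)=O'_a$. We call $h$ *straight* on a subset if $h(x,t)=(h(x),t)$ there.

In the Morse chart at the $i$-th critical point, $f=c_i-|y|^2+|z|^2$ and the vector field is $(-y,z)$. Fix a small $\rho>0$. Let $K_i\subset O_{c_i}$ be the compact set obtained from $f^{-1}(c_i)$ by removing $\{|y|=|z|<\rho\}$. For small $\varepsilon>0$ we have

$$V_i:=\{|f-c_i|\le\varepsilon\}=U_i\cup\big(K_i\times[-\varepsilon,\varepsilon]\big),$$

where $U_i=\{|f-c_i|\le\varepsilon,\ |y||z|\le\rho^2\}$ lies in the chart. The aim of this section is the following.

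PROPOSITION 4.1. *For some small $\varepsilon>0$ there is an orientation-preserving diffeomorphism $d$ of $\mathbb R^n$ which maps $\{f\le c_l+\varepsilon\}$ and each $V_i$ onto their primed analogues, such that $f'\circ d=f$ on $\{f\le c_l+\varepsilon\}\setminus\bigcup_iU_i$ and near each $\partial U_i$.*

Smoothing $h$ on one level after another could create obstructions between the levels. We avoid this by carrying along a concordance of the ambient space.

Let $C\subset\mathbb R^n$ be compact. For $n\ge6$ we call $h$ *smoothable relative to $C$* if $\mathbb R^n\times[0,1]$ has a smooth structure $\Gamma$ with two properties: it is standard on $\mathbb R^n\times\{0\}$ and near $C\times[0,1]$, and on $\mathbb R^n\times\{1\}$ it is the pull-back of the standard structure by $h$. For $n\le3$ we only require that $h$ be a diffeomorphism near $C$.

Isotopies of $h$ which are fixed near $C$ preserve smoothability. Every orientation-preserving $h$ is smoothable relative to $\emptyset$, since for $n\ge6$ it is isotopic to the identity [28].

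LEMMA 4.2. *Let the conjugacy $h$ be smoothable relative to $C$. Let $O$ be open and relatively compact in $O_a$, and let $h$ be straight on $\Omega=O\times(-\delta,\delta)\subset M_f$. Suppose that*

$$C\cap\big(\bar O\times(-\delta,\delta)\big)=C_0\times(-\delta,\delta)$$

*with $C_0\subset O$ compact. Then for every compact $K\subset O$ there are $\delta'>0$ and a conjugacy $\bar h$ which equals $h$ outside $\Omega$ and near $C$, is straight on $O\times[-\delta',\delta']$, and is smoothable relative to $C\cup(K\times[-\delta',\delta'])$.*

*Proof.* Let $n\ge6$. By adding collars, we make $\Gamma$ a product near both ends of $[0,1]$. After decreasing $\delta$, there is a compact neighbourhood $C_0^+\subset O$ of $C_0$ such that $\Gamma$ is standard near $C_0^+\times[-\delta,\delta]\times[0,1]$.

Regard $\Omega\times[0,1]$ as $(O\times[0,1])\times(-\delta,\delta)$. Near $C_0^+\times[0,1]$, and over collars of $O\times\{0,1\}$ of uniform width, $\Gamma$ is a product with $(-\delta,\delta)$. At the end $O\times\{1\}$ this holds because $h$ is straight. By T2, applied relative to these sets, we may assume that

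$$\Gamma=\Gamma_0\times(-\delta,\delta)\quad\text{on }\Omega\times[0,1].$$

Apply T1 to the structure $\Gamma_0$ on $O\times[0,1]$, with $A=C_0^+$. This is possible since $\dim O=n-1\ge5$. We obtain an isotopy $\alpha_u$, whose restriction to $O\times\{1\}$ we denote by $a_u$.

Let $\lambda:(-\delta,\delta)\to[0,1]$ be continuous with compact support and equal to $1$ near $[-\delta',\delta']$, where $\delta'=\delta/2$. Define a homeomorphism $\Lambda$ of $\mathbb R^n\times[0,1]$ by applying $\alpha_{\lambda(t)}$ on each slice $O\times\{t\}\times[0,1]$ and the identity elsewhere. Put

$$\bar h(x,t)=\big(h(a_{\lambda(t)}(x)),\,t\big)\ \text{ on }\Omega,\qquad \bar h=h\ \text{ elsewhere}.\tag{4.1}$$

The structure $\Lambda^*\Gamma$ is standard on $\mathbb R^n\times\{0\}$ and near $C\times[0,1]$. It is also standard over the interior of $O\times\{\lambda=1\}$. On $\mathbb R^n\times\{1\}$ it is the pull-back of the standard structure by $\bar h$. So $\bar h$ has the required properties.

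For $n\le3$, T5 gives a small isotopy $a_u$ of $O$, fixed near $C_0$, such that $h\circ a_1$ is a diffeomorphism onto its image. We again use (4.1). □

*Proof of Proposition 4.1. First step: the critical levels.* Choose an open, relatively compact set $O\subset O_{c_i}$ containing $K_i$. Near $\bar O$ and for $|t|\le\delta$ we have $h(x,t)=(h_t(x),t)$, where the $h_t$ are open embeddings into $O'_{c_i}$. By the isotopy extension theorem [26], there is a compactly supported isotopy $A_t$ of $O'_{c_i}$ with $A_0=\mathrm{id}$ and $A_t\circ h_0=h_t$ on $\bar O$.

Compose $h$ with $(x',t)\mapsto(A_{\mu(t)}^{-1}(x'),t)$, where $\mu$ is continuous, $\mu(t)=t$ near $0$, and $\mu(t)=0$ for $|t|\ge\delta$. The new conjugacy is straight on $O$ times a small interval.

Do this for every $i$. Then apply Lemma 4.2 at each critical level in turn, starting from $C=\emptyset$. For some small $\varepsilon$, the resulting $h$ is straight near the set

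$$C=\bigcup_iK_i\times[-2\varepsilon,2\varepsilon]$$

and smoothable relative to it. We take $\varepsilon$ so small that the intervals $[c_i-2\varepsilon,c_i+2\varepsilon]$ are disjoint and lie in $(-\infty,0)$.

*Second step: the levels $a=c_i\pm\varepsilon$.* Near the compact level $O_a$ write $h(x,t)=(h_t(x),t)$. Replace $h_t$ by $h_{\mu(t)}$, where now $\mu=0$ near $0$ and $\mu(t)=t$ for $|t|\ge\varepsilon/4$. This makes $h$ straight near $O_a$. The change is an isotopy fixed near $C$, because $h$ is already straight there. Apply Lemma 4.2 with $O=K=O_a$, and add $O_a$ to $C$.

When all these levels have been treated, apply T1 with $X=\mathbb R^n$, or T5 if $n\le3$. We obtain a diffeomorphism $d$ which is isotopic to $h$ by an isotopy fixed near $C$. In particular, $d$ maps each region between the levels $c_i\pm\varepsilon$ onto its primed analogue, and $f'\circ d=f$ near $C$.

*Third step: the regular slabs.* Identify $f^{-1}[c_i+\varepsilon,c_{i+1}-\varepsilon]$ with $N\times[0,1]$ by the flow, and similarly for $f'$. Near the two ends $d$ has the form $d_0\times\mathrm{id}$ and $d_1\times\mathrm{id}$. So $(d_0^{-1}\times\mathrm{id})\circ d$ is a smooth pseudo-isotopy. Through topological pseudo-isotopies it is joined to the level-preserving map $(x,t)\mapsto(h_0^{-1}h_t(x),t)$. Replacing $h_t$ by $h_{ut}$ joins this map to the identity.

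If $n\ge6$, T3 shows that $d_0$ and $d_1$ are smoothly isotopic. If $n\le3$, they are homotopic, and T5 gives the same conclusion. On the slab we replace $d$ by the trace of such an isotopy. Then $f'\circ d=f$ on the slab. □

## 5. The Local Deformation

It remains to treat the sets $U_i$. On $\mathbb R^k\times\mathbb R^{n-k}$ put

$$Q=-|y|^2+|z|^2,\qquad U=\{|Q|\le\varepsilon,\ |y||z|\le\rho^2\}.$$

The boundary of $U$ consists of the *bottom* $Q=-\varepsilon$, the *top* $Q=\varepsilon$, and the *wall* $|y||z|=\rho^2$. The field $(-y,z)$ is tangent to the wall.

Let $\mathcal F$ be the set of smooth functions $F$ on $U$ which equal $Q$ near $\partial U$, satisfy $|F|<\varepsilon$ in the interior, and have exactly one critical point, which is nondegenerate. Paths in $\mathcal F$ are understood to be constant near $\partial U$.

LEMMA 5.1. *Let $n\ne4,5$, and let $F\in\mathcal F$ have critical value $0$. Then there is a diffeomorphism $\theta$ of $U$, equal to the identity near $\partial U$, such that a path in $\mathcal F$ joins $F\circ\theta$ to $Q$.*

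*Proof.* Changing the signs of $F$ and $Q$ if necessary, we assume $k\le n-k$. Let $U^\circ$ be $U$ without its top and wall, and let $D=U\cap\{z=0\}$. The pair $(U^\circ,D)$ is the usual open handle with its core. We identify it with $(D^k\times\mathbb R^{n-k},D^k\times0)$.

Both $F$ and $Q$ present $U$, up to homotopy, as its bottom with one cell attached. So the critical point of $F$ has index $k$. Choose a gradient-like field for $F$ which is standard in a Morse chart and equals $(-y,z)$ near $\partial U$. Extending the chart along flow lines, we get an embedding $e$ of a neighbourhood of $D$ into $U^\circ$ with

$$F\circ e=Q.$$

We are free to precompose $e$ with elements of $O(k)\times O(n-k)$. The disc $e(D)$ generates $H_k(U^\circ,\partial U^\circ)$.

*First step.* We claim that, up to a reflection of $D$, the embedding $e|D$ is isotopic to the inclusion, with $\partial D$ moving in $\partial U^\circ$. For $k=0$ this is clear. For $k\ge1$ there are three cases.

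*Case 1: $n\le3$.* Then $k=1$, and $e(D)$ is an arc joining the two boundary components of $D^1\times\mathbb R^{n-1}$. For $n=2$ the claim follows from the Schoenflies theorem. For $n=3$, the upward flow retracts $U\setminus e(D)$ onto the top, which is an annulus. The complement of the arc thus has fundamental group $\mathbb Z$, and the arc is unknotted [29].

*Case 2: $n\ge6$ and $k\le2$.* Up to a reflection, $e|D$ is homotopic to the inclusion as a map of pairs. Since $n\ge2k+2$, general position turns the homotopy into an isotopy.

*Case 3: $k\ge3$.* The intersection number of $e(D)$ with $0\times\mathbb R^{n-k}$ is $\pm1$. Both submanifolds have dimension at least $3$, and $U^\circ$ is simply connected. By the Whitney trick [21, §6] we may assume that they meet in a single point, transversally.

After a further isotopy, and a reflection if needed, $e$ is the inclusion on a small disc $\delta D^k$ and maps the rest of $D$ outside $\delta D^k\times\mathbb R^{n-k}$. That rest is a concordance

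$$S^{k-1}\times[\delta,1]\to(S^{k-1}\times\mathbb R^{n-k})\times[\delta,1].$$

By Hudson's theorem [30], a smooth concordance of a compact manifold in codimension at least $3$ is isotopic, relative to its initial end, to the product concordance. This proves the claim.

*Second step.* We use the uniqueness of tubular neighbourhoods of the disc $D$ and the isotopy extension theorem. After adjusting $e$ by an element of $O(n-k)$, they give a compactly supported smooth isotopy $\theta_u$ of $U^\circ$ with $\theta_0=\mathrm{id}$ and $\theta_1=e$ near $D$.

The functions $F_u=F\circ\theta_u$ equal $-\varepsilon$ on the bottom and have positive inward derivative there. Moreover, $F_1=Q$ near $D$. We correct them near the bottom as follows. Put $r=Q+\varepsilon$. Choose a smooth function $\chi(r)$ with values in $[0,1]$, equal to $1$ near $0$, supported in $[0,r_0]$, and with $|r\chi'(r)|\le r_0$. Along the flow lines of $Q$, parametrized by $r$, the function $F_u+\chi(r)(Q-F_u)$ has derivative

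$$(1-\chi)\,\partial_rF_u+\chi+\chi'\cdot(Q-F_u).$$

Since $Q-F_u=O(r)$, this is positive for $r\le r_0$ if $r_0$ is small. The corrected functions therefore form a path in $\mathcal F$ starting at $F$. So we may assume that $F=Q$ on an open neighbourhood $\mathcal W$ of $D\cup\partial U$.

*Third step.* We lower the critical value until the corresponding lower level set lies in $\mathcal W$. Choose $\eta\in(0,\varepsilon/2)$ so small that both $F$ and $Q$ exceed $a=-\varepsilon+2\eta$ on $U\setminus\mathcal W$. Put

$$P=\beta(|y|^2)\,\omega(|z|^2).$$

Here $\beta\ge0$ is smooth with support in $[0,\varepsilon)$, $\beta(0)=\varepsilon-\eta$ and $-1<\beta'\le0$. The function $\omega\ge0$ is smooth, nonincreasing and equal to $1$ near $0$. Its support is so small that $P$ is supported in $\mathcal W\setminus\partial U$.

For $u\in[0,1]$, the function $Q-uP$ has negative derivative with respect to $|y|^2$ and positive derivative with respect to $|z|^2$. Hence $Q-uP$ and $F-uP$ are paths in $\mathcal F$. The functions $Q-P$ and $F-P$ have critical value $-\varepsilon+\eta<a$. They have the same lower level set at $a$, and they agree near it.

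*Fourth step.* The flow of $(-y,z)$ identifies $R=\{Q-P\ge a\}$ with $T\times[a,\varepsilon]$, where $T\cong D^k\times S^{n-k-1}$ is the top. In these coordinates $Q-P$ is the projection onto $[a,\varepsilon]$. The function $F-P$ has no critical point in $R$ and equals the projection near $\partial R$.

Integrating a gradient-like field of $F-P$ from $T\times\{a\}$, we obtain a pseudo-isotopy $\Pi$ of $T$ with $(F-P)\circ\Pi=Q-P$. Near the top it has the form $\pi\times\mathrm{id}$.

The diffeomorphism $\pi$ is smoothly isotopic to the identity relative to a neighbourhood of $\partial T$. For $n\ge6$ this follows from T4, since $n-k\ge3$ makes $T$ simply connected. For $n\le3$ it follows from T5.

Let $\pi_t$ be such an isotopy, equal to the identity near $t=a$ and to $\pi$ near $t=\varepsilon$. Put $\theta(x,t)=\Pi(\pi_t^{-1}(x),t)$ on $R$, and $\theta=\mathrm{id}$ elsewhere. Then $\theta$ is the identity near $\partial U$, and $(F-P)\circ\theta=Q-P$. Composing the path from $F$ to $F-P$ with $\theta$, and then going from $Q-P$ to $Q$, proves the lemma. □

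*Proof of Theorem 2.5.* Take $d$ from Proposition 4.1. By R1 we have $f'\sim f'\circ d$. On each $U_i$, the function $f'\circ d-c_i$ satisfies the hypotheses of Lemma 5.1.

The diffeomorphisms given by that lemma extend by the identity, so R1 applies to them. The paths extend to paths of normal functions, because the critical values stay in the disjoint intervals $(c_i-\varepsilon,c_i+\varepsilon)$.

Hence $f'\sim f''$ for a normal function $f''$ which has the same lower level set as $f$ at $c_l+\varepsilon$ and agrees with $f$ on it. By R2 we may subtract $c_l+\varepsilon$ from both functions, and then R3 gives $f''\sim f$. This proves Theorem 2.5 and completes the proof of the Main Theorem. □
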